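# A regularity lemma for Gaussian recurrent networks trained by bounded weight changes

Claude

*Autonomous unpublished manuscript*

Mean-field theories of low-rank recurrent networks assume that the structured connectivity is independent of the random bulk. Training destroys this independence. Mastrogiuseppe and Ostojic hypothesized that it can be recovered at the price of a larger rank. We prove a corrected form of their hypothesis for Gaussian bulks and for every training procedure whose total weight change has bounded Frobenius norm. Up to an arbitrarily small error in operator norm, and with probability exponentially close to one, the trained connectivity is a matrix of bounded rank plus an independent Gaussian bulk from which boundedly many directions have been projected out. The bound on the rank is extremely large, but it does not depend on the network size, the task or the algorithm. As a consequence, global stability and any other property that holds with a sufficient margin survive when this bulk is redrawn. In general the projection cannot be omitted. For least-squares training of one fixed point, under the usual stability condition on the bulk, rank one suffices and the error vanishes in large networks. This gives mean-field equations that are exact on bounded time intervals, including far from the target.

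## 1 Introduction

Recurrent networks are commonly trained by modifying an initially random connectivity. Reservoir methods add a rank-one feedback loop (Jaeger and Haas, 2004; Sussillo and Abbott, 2009). Gradient descent on simple tasks produces changes whose norm does not grow with the number of units (Schuessler et al., 2020b). Trained networks therefore resemble the low-rank networks whose dynamics can be predicted from the geometry of a few vectors (Mastrogiuseppe and Ostojic, 2018).

That theory requires the vectors to be independent of the bulk. Learned vectors are functions of the bulk, and the dependence matters: shuffling the bulk while keeping the learned change strongly degrades performance (Schuessler et al., 2020b). Correlations have been treated when their form is known, as for least-squares readouts near the target (Rivkind and Barak, 2017) and for Gaussian readouts built from powers of the bulk (Schuessler et al., 2020a). They can also be followed along a specified learning rule (Fournier and Urbani, 2023; Vaidya, 2026).

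At the end of their study of global stability, Mastrogiuseppe and Ostojic (2019) suggested a general way around the difficulty. For sufficiently simple tasks, a fine-tuned network of $N$ units might be close to random noise plus an *uncorrelated* matrix of rank much smaller than $N$. The geometrical theory would then apply to trained networks without any need to know how they were trained.

Here we establish such a decomposition, with one correction: the noise must be removed from a subspace of bounded dimension. We assume a Gaussian bulk and a weight change of bounded Frobenius norm, and nothing about the task, the algorithm or the presence of chaos. The result follows from a theorem on Gaussian matrices. Every event of probability at least $e^{-KN}$ becomes typical, up to a small error in operator norm, once boundedly many rows and columns are fixed in a suitable basis (Section 3). We then derive the corresponding mean-field equations (Section 4). Finally, we compute the decomposition for least-squares training and show that the correction is necessary (Section 5).

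## 2 The setup

We consider the rate network

$$\dot x=-x+J\phi(x)+I,\qquad z=n^T\phi(x),\qquad J=g\chi+\Delta, \tag{1}$$

with $x\in\mathbb R^N$, $\phi=\tanh$ and $g>0$. The bulk $\chi$ has independent $\mathcal N(0,1/N)$ entries, and $\gamma$ denotes its law. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot\rangle$ for an average over units.

The vectors relevant to the task are rescaled to norm of order one and collected as the columns of an $N\times p$ matrix $w$. Typical columns are $\sqrt N\,n$, $I/\sqrt N$ and $x(0)/\sqrt N$.

A **trained network with budget $B$** is any random triple $(\chi,\Delta,w)$ such that

$$\chi\sim\gamma,\qquad \|\Delta\|_F\le B,\qquad \|w\|\le B .$$

The dependence of $\Delta$ and $w$ on $\chi$ is arbitrary. The budget is independent of $N$ in the following cases, where $\ell$ is a nonnegative loss with bounded initial value $\ell_0$:

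- Feedback networks, $\Delta=mn^T$, in the weak scaling $\langle m_i^2\rangle=O(1)$, $\langle n_i^2\rangle=O(N^{-2})$.
- Gradient flow on $\ell$ for a fixed time $t$, since $\|\Delta\|_F^2\le t\ell_0$.
- Global minimizers of $\ell+\lambda\|\Delta\|_F^2$ for fixed $\lambda>0$, since $\|\Delta\|_F^2\le\ell_0/\lambda$.

A **structure of rank $k$** is a pair $(L,Q)$, where $L$ has rank at most $k$ and $Q$ is an orthogonal projection whose kernel has dimension at most $k$.

## 3 General trained networks

### 3.1 Recovering independence

**Theorem 1.** *Fix $g,B>0$, $p\ge1$ and $0<\varepsilon\le1$, and put $c_0=\varepsilon^2/(2(3g+2)^2)$. There is an integer $k=k(g,B,p,\varepsilon)$ with the following property. For every $N$ and every trained network with budget $B$, one can define on an enlarged probability space*

- *a structure $(L,Q)$ of rank $k$ with $\|L\|\le4g+B$, and a matrix $\hat w$ with $\|\hat w\|\le B$,*
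- *a matrix $\tilde\chi\sim\gamma$ that is independent of $(L,Q,\hat w)$,*

*such that, with probability at least $1-3e^{-c_0N}$,*

$$\|J-L-g\,Q\tilde\chi Q\|\le\varepsilon,\qquad \|w-\hat w\|\le\varepsilon. \tag{2}$$

The content of the theorem is the independence. Truncating the singular values of $\Delta$ gives a low-rank term at once, but that term remains a function of the bulk. Gaussian concentration allows one to replace the bulk by a copy independent of this term, at the cost of a correction of bounded Frobenius norm. That correction depends on the new bulk, so the original difficulty returns.

### 3.2 Rare events of the bulk

A trained network can be described to fixed precision by $O(N)$ bits in addition to $\chi$. Revealing these bits typically conditions the bulk on an event of probability $e^{-O(N)}$. The next theorem describes all such events. Distances are in operator norm.

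**Theorem 2.** *For every $K\ge1$ and $0<\varepsilon\le1$ there is an integer $k=k(K,\varepsilon)$ such that the following holds for all $N$. If $\mathcal A$ is a Borel set of $N\times N$ matrices with $\gamma(\mathcal A)\ge e^{-KN}$, then some deterministic structure $(L,Q)$ of rank $k$ satisfies*

$$\mathbb E\,\operatorname{dist}(L+Q\chi Q,\mathcal A)\le\varepsilon,\qquad \chi\sim\gamma .$$

To prove it, we write the bulk as $M^{-1/2}(G_1+\dots+G_M)$ and replace the $M$ pieces, conditioned on $\mathcal A$, by independent ones. Each replacement leaves an error of bounded operator norm, so the triangle inequality would give a total of order $\sqrt M$. However, a piece holds only a bounded amount of relative entropy per unit. After suitable directions have been exposed, its error can be moved almost entirely away from any subspace of prescribed dimension that is determined by the later pieces. We use this freedom to give the $M$ errors mutually orthogonal row spaces and mutually orthogonal column spaces. Their sum then has the norm of its largest term, and the total is of order $1/\sqrt M$.

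The full proof is in Appendix A. Theorem 1 is deduced in Appendix B.

### 3.3 Global stability

Since Eq. 2 holds in operator norm, it compares the two vector fields on the whole phase space. Define the distance between networks $(J,w)$ and $(J',w')$ as $\max(\|J-J'\|,\|w-w'\|)$. Let $J'=L+gQ\chi'Q$ be the *resampled network*, where $\chi'\sim\gamma$ is independent of everything else.

**Corollary 3.** *Let $\Psi$ be any 1-Lipschitz function of the network, and let $\bar\Psi=\mathbb E[\Psi(J',\hat w)\mid L,Q,\hat w]$. With probability at least $1-7e^{-c_0N}$,*

$$|\Psi(J,w)-\bar\Psi|\le2\varepsilon,\qquad|\Psi(J',\hat w)-\bar\Psi|\le\varepsilon .$$

*The same $(L,Q,\hat w)$ serves for every $\Psi$.*

*Proof.* Given $(L,Q,\hat w)$, the map $X\mapsto\Psi(L+gQXQ,\hat w)$ is $g$-Lipschitz in Frobenius norm. Apply Gaussian concentration to $\tilde\chi$ and $\chi'$, and use Eq. 2. ∎

For any property of networks, define its *margin* as the distance to the set of networks that lack it. The margin is always 1-Lipschitz. Outside an exponentially unlikely event, a property that has margin above $3\varepsilon$ in the trained network therefore holds in the resampled network, and conversely.

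This applies to properties that involve all initial conditions and infinite times. An example is global stability to tolerance $a$, meaning that $\limsup_{t\to\infty}|z(t)-A|\le a$ for every $x(0)$, where $A$ is the target. Take $w=(\sqrt N n,\,I/\sqrt N)$. Because $|\phi|\le1$, moving the network by $\varepsilon$ adds an input of root-mean-square size at most $2\varepsilon$ and an output error of at most $\varepsilon$. Stability that withstands all such disturbances of size $\theta$ thus has margin at least $\theta/2$.

Corollary 3 can also be applied to the modification of budget $B$ that minimizes a 1-Lipschitz loss. With high probability, the best loss attainable by fine-tuning to $\chi$ is matched within $2\varepsilon$ by the mean loss of a rank-$k$ structure chosen before the bulk is drawn.

## 4 Mean-field description

Once independence is restored, the usual mean-field approach (Sompolinsky et al., 1988) applies. Put $P=\mathbb 1-Q$. Each activation is replaced by $\mu_i(t)+y(t)$, where $y$ is a centered Gaussian process with covariance $D(t,s)$. Writing $[\cdot]$ for the average over $y$, set

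$$r_i(t)=[\phi(\mu_i(t)+y(t))],\qquad C(t,s)=\big\langle[\phi(\mu_i(t)+y(t))\,\phi(\mu_i(s)+y(s))]\big\rangle .$$

The self-consistency equations are

$$\begin{aligned}\dot\mu&=-\mu+Lr+I,\qquad\mu(0)=x(0),\\ D(t,s)&=g^2\int_0^t\!\!\int_0^s e^{-(t-t')-(s-s')}\Big\{C(t',s')-\tfrac1N r(t')^TP\,r(s')\Big\}\,ds'\,dt'.\end{aligned} \tag{3}$$

**Proposition 4.** *Fix $g,k,B,T$. Let $(L,Q)$ be a deterministic structure of rank $k$ with $\|L\|\le B$. Let $x(0)$, $n$ and a measurable input $I(t)$ be deterministic, with $|x(0)|,|I(t)|\le B\sqrt N$ and $|n|\le B/\sqrt N$. Then Eq. 3 has a unique continuous solution on $[0,T]$. For the network with connectivity $L+gQ\chi Q$ or $L+g\chi Q$,*

$$\sup_{t\le T}|z(t)-n^Tr(t)|+\sup_{t,s\le T}\big|\langle\phi(x_i(t))\phi(x_i(s))\rangle-C(t,s)\big|\to0$$

*in probability as $N\to\infty$, uniformly in these data.*

The proof is a standard Gaussian conditioning argument (Appendix C).

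By Eq. 2 and Gronwall's inequality, Eq. 3 describes the output of any trained network with budget $B$ on $[0,T]$, with probability tending to one. Here the vectors that depend on $\chi$ are included in $w$ and replaced by their approximations in $\hat w$. The error is at most $\varepsilon$ times a constant depending on $g$, $B$ and $T$. One structure serves for all deterministic inputs and initial conditions that obey the bounds above.

Eq. 3 differs from the uncorrelated theory only through the term containing $P$. Activity along the projected directions generates no recurrent noise.

## 5 Least-squares training

### 5.1 An explicit decomposition

We now return to the fixed point task of Mastrogiuseppe and Ostojic (2019). Fix $g,B,q_0>0$ and a target $A$. Let $m$ and $I$ be deterministic with $|m|,|I|\le B\sqrt N$, put $u=Am+I$, and assume $\langle\phi^2(u_i)\rangle\ge q_0$.

Suppose that, on an event $\Omega_*$ of probability at least $1/2$, we have $\|\chi\|\le3$ and a measurably chosen open-loop state $x^*$ with

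$$x^*=g\chi\phi(x^*)+u,\qquad g^2\langle\phi'^2(x_i^*)\rangle\le1 . \tag{4}$$

The inequality is the usual stability condition on the bulk. For $g\le1$ and $N\ge2$ this assumption always holds, by Brouwer's theorem and $|\phi'|\le1$. For $g>1$ it is a hypothesis. Probabilities for the least-squares network are conditional on $\Omega_*$.

Write $\phi^*=\phi(x^*)$ and $q=|\phi^*|^2/N$. The least-squares readout is $n=A\phi^*/(Nq)$, and $J=g\chi+mn^T$.

**Theorem 5.** *Under these assumptions, let $Q$ project orthogonally to $\phi^*$. On an enlarged probability space there is a matrix $\tilde\chi\sim\gamma$, independent of $x^*$, such that*

$$J=\frac{(x^*-I)\,\phi^{*T}}{Nq}+g\tilde\chi Q+E,\qquad \mathbb E\|E\|_F^2=O\!\left(\frac{\log N}{N}\right). \tag{5}$$

The proof is in Appendix D. By Proposition 4 and Gronwall's inequality, Eq. 3 is now exact as $N\to\infty$, on bounded time intervals and from any deterministic initial condition of norm $O(\sqrt N)$. With $\alpha(t)=\langle\phi_i^*r_i(t)\rangle/q$, it gives

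$$z=A\alpha,\qquad \mu(t)=e^{-t}x(0)+(1-e^{-t})I+a(t)(x^*-I),\qquad \dot a=-a+\alpha,$$

where $a(0)=0$. The expression in braces becomes $C(t',s')-q\alpha(t')\alpha(s')$.

If a solution settles, with $a(t)\to a$ and $D(t,s)\to\sigma^2$ as $t,s\to\infty$, then

$$aq=\langle\phi_i^*\,[\phi(X_i)]\rangle,\qquad \sigma^2=g^2\big(\langle[\phi^2(X_i)]\rangle-a^2q\big), \tag{6}$$

where $X_i=I_i+a(x_i^*-I_i)+\sigma\zeta$ and $\zeta$ is a standard Gaussian variable.

The target is the solution $(a,\sigma)=(1,0)$. Other solutions are the candidate spurious states of the theory, with output $Aa$. At the target, the derivative of $\alpha$ with respect to $a$ is $\langle(x_i^*-I_i)\phi(x_i^*)\phi'(x_i^*)\rangle/q$. This agrees with the outlier eigenvalue obtained by the local method of Rivkind and Barak (2017). Eq. 6 retains both contributions neglected in the linear approximation of Mastrogiuseppe and Ostojic (2019): the non-linearity of the readout and its correlation with the bulk.

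### 5.2 Limits of the decomposition

Two features of Theorem 1 cannot be removed, even for rank-one feedback (Appendix E).

**Proposition 6.**

*(i) The projection is necessary. In the setting of Theorem 5, fix any $g'>0$. There is $\varepsilon>0$ such that, for large $N$, no triple $(L,\hat\phi,\tilde\chi)$ with $\tilde\chi\sim\gamma$ independent of $(L,\hat\phi)$ satisfies*

$$\|J-L-g'\tilde\chi\|\le\varepsilon,\qquad|\hat\phi-\phi^*|\le\varepsilon\sqrt N$$

*with probability at least $1/2$, whatever the rank of $L$.*

*(ii) The rank must depend on the accuracy. For every $g>0$ and $k$, there are $\varepsilon>0$ and rank-one feedback networks with budget $2$ for which the conclusion of Theorem 1 fails with rank $k$ for all large $N$.*

A full Gaussian bulk independent of both the structure and the readout direction is therefore already impossible for least-squares training.

## 6 Conclusions

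For Gaussian networks with bounded weight changes, correlations between the learned weights and the bulk can be absorbed, to any fixed accuracy, into a bounded number of directions. What remains is independent noise, and it can be redrawn without affecting properties that have a sufficient margin. This is compatible with the shuffling experiments of Schuessler et al. (2020b), which preserve only $\Delta$. The structure $L$ also preserves the action of the original bulk on the selected directions.

The closest earlier technique is Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). It gives an exact decomposition when an algorithm accesses the bulk through matrix-vector products, with a rank proportional to their number. Theorem 1 makes no assumption on how the bulk is accessed, so it also covers arbitrarily long training and exact global optimization, provided the budget is respected.

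The first step of our proof is related to presampling in cryptography (Unruh, 2007; Coretti et al., 2018). There, advice about a random oracle is replaced by fixing some of its values, and the guarantee concerns observers that make a limited number of queries. The search for a gap between two scales comes from the strong regularity lemma for graphs (Alon et al., 2000). Decompositions of measures into simple components also appear in Eldan (2020). To our knowledge, the new step is to split the matrix and make the transport errors orthogonal. This turns a statement about a few queries into a coupling in operator norm, which is what global dynamics requires.

Our bound on $k$ comes from an Ackermann-type recursion and is of no numerical use. Whether a polynomial in $1/\varepsilon$ suffices is open. The theorem also leaves out non-Gaussian bulks and readouts with $|n|\gg N^{-1/2}$, including recursive least-squares solutions that retain a large random initialization. Finally, the mean-field equations are proved on bounded time intervals. Our statements at infinite time are those of Section 3.3.

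## Appendix A

This appendix proves Theorem 2. We write KL for relative entropy and use three standard facts.

**Concentration** (Vershynin, 2018). A function of $\chi$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-Nt^2/2}$. Also $\mathbb E\|\chi\|\le2$.

**Transport** (Talagrand, 1996). Let $X=(X_1,X_2,\dots)$ be a finite-dimensional random vector with a density. Let $W_i$ be obtained from $X_i$ by the increasing map that sends the law of $X_i$ given $X_{<i}$ to $\mathcal N(0,1/N)$. Then the $W_i$ are independent $\mathcal N(0,1/N)$ variables, and for every $a$,

$$\mathbb E\sum_{i\le a}(X_i-W_i)^2\le\frac2N\,\mathrm{KL}\big(\operatorname{law}(X_{\le a})\,\|\,\operatorname{law}(W_{\le a})\big). \tag{7}$$

This map is built from conditional distribution functions, so it depends measurably on any conditioning variable.

**Nets.** Any set of $N\times N$ matrices of rank at most $d$ and norm at most $R$ contains a $\delta$-net, in operator norm, of size at most $(1+8R/\delta)^{2dN}$. To see this, factor each matrix as $UV^T$ with $U,V\in\mathbb R^{N\times d}$ of norm at most $\sqrt R$, and apply the volume bound to both factors.

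### Probing one matrix

Let $G$ be a random matrix and $H$ a random variable in a standard Borel space. A *probe of length $d$* is a sequence of orthonormal vectors $v_1,\dots,v_d$, where $v_i$ is a Borel function of $H$ and of the earlier answers $(Gv_l,G^Tv_l)$, $l<i$. It defines the projection $Q=\mathbb 1-\sum_iv_iv_i^T$ and the $\sigma$-field $\mathcal G$ generated by $H$ and all the answers. The *border* $G-QGQ$ is $\mathcal G$-measurable.

Fix an integer $M$. For an integer $h\ge1$ and a nondecreasing function $\Phi$ with positive integer values, let $d^*(h,\Phi)$ be the result of applying $d\mapsto d+\Phi(d)$ to $0$ a total of $4M^2h$ times.

**Lemma 7.** *Suppose $\mathbb E\,\mathrm{KL}(\operatorname{law}(G\mid H)\,\|\,\gamma)\le hN$ and $N\ge d^*(h,\Phi)$. There is a probe of deterministic length $d\le d^*(h,\Phi)$ with the following property. For every $\mathcal G$-measurable subspace $V$ of dimension at most $\Phi(d)$, one can write*

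$$QGQ=W+F+F',$$

*where $W,F,F'$ are functions of $(H,G)$ and:*

1. *given $\mathcal G$, the matrix $W$ has the law of $Q\chi Q$ for an independent $\chi\sim\gamma$;*
2. *the row and column spaces of $F$ are orthogonal to $V$, and $\|F\|\le\|G\|+\|W\|$;*
3. *$\mathbb E\|F\|_F^2\le2h$ and $\mathbb E\|F'\|_F^2\le M^{-2}$.*

*Proof.* Let $\mathbb P$ be the law of $(H,G)$, and let $\mathbb Q=\operatorname{law}(H)\otimes\gamma$. Under $\mathbb Q$, for any probe, $QGQ$ has the law of $Q\chi Q$ given $\mathcal G$. This follows by induction on the length, because each answer reveals an orthogonal component of an isotropic Gaussian vector.

Let $\kappa(d)$ be the supremum of $\mathrm{KL}(\mathbb P|_{\mathcal G}\,\|\,\mathbb Q|_{\mathcal G})$ over probes of length $d$. It is nondecreasing and lies in $[0,hN]$. One of the $4M^2h$ steps that define $d^*$ therefore satisfies

$$\kappa(d+\Phi(d))-\kappa(d)\le N/(4M^2).$$

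Choose a probe of this length $d$ whose relative entropy is within $N/(4M^2)$ of $\kappa(d)$.

Given $V$, extend the probe by $\Phi(d)$ vectors that are $\mathcal G$-measurable and whose span contains $QV$. The new projection $Q'$ vanishes on $V$. Beyond $\mathcal G$, the extension reveals exactly $QGQ-Q'GQ'$. By the chain rule, the conditional law of this matrix given $\mathcal G$ has mean relative entropy at most $N/(2M^2)$ with respect to its Gaussian counterpart. For the whole of $QGQ$, the corresponding bound is $hN$.

Choose measurably a Frobenius-orthonormal basis of $\{X:X=QXQ\}$ whose first elements span the orthogonal complement of $\{X:X=Q'XQ'\}$ in that space. Conditionally on $\mathcal G$, apply the transport map to $QGQ$ in this basis, and call the result $W$. Put

$$F=Q'(G-W)Q',\qquad F'=QGQ-W-F .$$

Properties 1 and 2 hold by construction. Property 3 is Eq. 7, applied to all the coordinates for $F$ and to the first block for $F'$. ∎

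### Choice of constants

We may assume that $K$ is an integer. Set

$$h_0=K+1,\quad R=2+\sqrt{2h_0},\quad M=\lceil(R+10)^2/\varepsilon^2\rceil,\quad c=\lceil6\log(1+16RM)\rceil .$$

Define $\Gamma_0(h)=h$ and, recursively,

$$\Phi_{s,h}(d)=4M^3\,\Gamma_s(h+cd),\qquad\Gamma_{s+1}(h)=\Gamma_s\big(h+c\,d^*(h,\Phi_{s,h})\big). \tag{8}$$

By induction, each $\Gamma_s$ is nondecreasing and $\Gamma_s(h)\ge h$. The number $\Gamma_s(h)$ will bound the final entropy per unit when the current value is $h$ and $s$ pieces remain.

Take $k=\max(M,\Gamma_M(h_0))$. If $N\le k$, the theorem holds with $Q=0$ and any $L\in\mathcal A$. Assume from now on that $N>k$.

Start from independent $G_1,\dots,G_M\sim\gamma$, and put $X=M^{-1/2}\sum_jG_j$. The event

$$\Omega=\{X\in\mathcal A,\ \max_j\|G_j\|\le R\}$$

has probability at least $e^{-KN}-Me^{-h_0N}\ge e^{-h_0N}$. In the rest of this appendix, the $G_j$ are conditioned on $\Omega$.

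### Choosing the probes

For $j=1,\dots,M$ we construct a deterministic integer $h_j$ and a record $Y_j$. The record is a function of $(G_1,\dots,G_M)$ with at most $e^{(h_j-h_0)N}$ values. We start from a constant $Y_0$.

Given $Y_{j-1}=y$, the law of $(G_1,\dots,G_M)$ is $\gamma^{\otimes M}$ conditioned on $\Omega\cap\{Y_{j-1}=y\}$. Its relative entropy is thus at most $h_0N-\log\mathbb P(Y_{j-1}=y)$, whose mean is at most $h_{j-1}N$. With $H_j=(Y_{j-1},G_{j+1},\dots,G_M)$, the chain rule gives

$$\mathbb E\,\mathrm{KL}(\operatorname{law}(G_j\mid H_j)\,\|\,\gamma)\le h_{j-1}N .$$

Apply Lemma 7 to $(H_j,G_j)$ with $h=h_{j-1}$ and $\Phi_j=\Phi_{M-j,h_{j-1}}$. This produces a length $d_j$, a projection $Q_j$ and a $\sigma$-field $\mathcal G_j$. Put $h_j=h_{j-1}+cd_j$. By Eq. 8 and induction,

$$\Gamma_{M-j}(h_j)\le\Gamma_{M-j+1}(h_{j-1})\le\Gamma_M(h_0).$$

The size condition of the lemma holds because $d^*(h_{j-1},\Phi_j)\le\Gamma_{M-j+1}(h_{j-1})<N$.

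The border $S_j=G_j-Q_jG_jQ_j$ has rank at most $2d_j$ and norm at most $2R$. Round it within $1/M$ to a point $\hat S_j$ of a fixed net of such matrices. Round $Q_j$ within $1/M$ to a projection $\hat Q_j$, using a net of rank-$d_j$ projections for $\mathbb 1-Q_j$. The pair takes at most $(1+16RM)^{6d_jN}\le e^{cd_jN}$ values. Hence $Y_j=(Y_{j-1},\hat S_j,\hat Q_j)$ completes the step.

At the end we have $h_M=\Gamma_0(h_M)\le\Gamma_{M-j}(h_j)$ for every $j$. Consequently,

$$\Phi_j(d_j)\ge4M^3h_M,\qquad 4\sum_jd_j\le h_M\le k . \tag{9}$$

Let $\mathcal K_j=\sigma(Y_{j-1},G_j,\dots,G_M)$ and $\mathcal K_{M+1}=\sigma(Y_M)$. Since $Y_j$ is $\mathcal G_j$-measurable,

$$\mathcal K_{j+1}\subset\mathcal G_j\subset\mathcal K_j . \tag{10}$$

### Choosing the couplings

We now proceed in the opposite order, $j=M,\dots,1$. Put $\rho=2M^2h_M$. Suppose that for each $l>j$ we have a $\mathcal K_l$-measurable matrix $\bar F_l$ of rank at most $\rho$. Let $V_j$ be the span of their row and column spaces.

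By Eq. 10, $V_j$ is $\mathcal G_j$-measurable. By Eq. 9, its dimension is at most $2M\rho\le\Phi_j(d_j)$. Lemma 7 therefore gives

$$G_j=S_j+W_j+F_j+F_j' .$$

Let $\bar F_j$ be the truncation of $F_j$ to its $\rho$ largest singular values. It is $\mathcal K_j$-measurable, and $\|F_j-\bar F_j\|\le\|F_j\|_F/\sqrt\rho$. Thus

$$\mathbb E\|F_j-\bar F_j\|\le1/M,\qquad\mathbb E\|F_j'\|\le1/M . \tag{11}$$

The matrices $\bar F_j$ have mutually orthogonal row spaces and mutually orthogonal column spaces. Hence

$$\Big\|\sum_j\bar F_j\Big\|=\max_j\|\bar F_j\|\le R+\max_j\|W_j\| . \tag{12}$$

Take new independent matrices $Z_j\sim\gamma$, and set $\tilde G_j=W_j+Z_j-Q_jZ_jQ_j$. Then $W_j=Q_j\tilde G_jQ_j$. Given $\mathcal G_j$ and $(Z_l)_{l>j}$, the matrix $\tilde G_j$ has law $\gamma$. By Eq. 10, this conditioning determines $Y_M$ and every $\tilde G_l$ with $l>j$. It follows that $\tilde G_1,\dots,\tilde G_M,Y_M$ are mutually independent. Since $N>M\ge100$, concentration gives $\mathbb E\max_j\|\tilde G_j\|\le3$.

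### Extracting the structure

Define

$$X'=M^{-1/2}\sum_j(\hat S_j+\hat Q_j\tilde G_j\hat Q_j).$$

For each $j$, rounding $S_j$ costs at most $1/M$, and rounding $Q_j$ costs at most $4/M$ in expectation. Together with Eqs. 11 and 12, this gives

$$\mathbb E\|X-X'\|\le\frac{(R+3)+7}{\sqrt M}\le\varepsilon . \tag{13}$$

Let $Q$ project onto the intersection of the ranges of the $\hat Q_j$. It is determined by $Y_M$, and its kernel has dimension at most $\sum_jd_j$. With $\tilde G=M^{-1/2}\sum_j\tilde G_j$, we have $X'=L+Q\tilde GQ$, where

$$L=M^{-1/2}\sum_j\hat S_j+M^{-1/2}\sum_j\hat Q_j(\tilde G_j-Q\tilde G_jQ)\hat Q_j .$$

The first sum has rank at most $2\sum_jd_j$. So does the second, since it vanishes when multiplied by $Q$ on both sides. By Eq. 9, $(L,Q)$ is a structure of rank $k$.

Given $Y_M$, the matrix $L$ depends only on the borders $\tilde G_j-Q\tilde G_jQ$, which are independent of $Q\tilde GQ$. Given $(L,Q)$, the matrix $X'$ therefore has the law of $L+Q\chi Q$. Since $X\in\mathcal A$, Eq. 13 shows that some value of $(L,Q)$ satisfies the conclusion of Theorem 2. ∎

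## Appendix B

We deduce Theorem 1 from Theorem 2 by duality. The statement is trivial for $N=1$, so let $N\ge2$. Put

$$\delta=\varepsilon/(3g+2),\qquad\alpha=2e^{-N/2},\qquad\beta=e^{-N\delta^2/2}.$$

**Rounding the trained weights.** Truncate $\Delta$ to rank $\lceil B^2/\delta^2\rceil$, which changes it by at most $\delta$. Then round this truncation, and $w$, to $\delta$-nets. We obtain $Y=(\Delta_Y,w_Y)$ with

$$\|\Delta-\Delta_Y\|\le2\delta,\qquad\|w-w_Y\|\le\delta,\qquad\|\Delta_Y\|,\|w_Y\|\le B .$$

It takes values in a set $\mathcal Y$ of size at most $e^{K_0N}$, where $K_0$ depends only on $B,p,\delta$. Let $k_0=k(K_0+1,\delta)$ be given by Theorem 2.

**A finite family of models.** Let $\mathcal A\subset\{\|X\|\le3\}$ be closed, with $\gamma(\mathcal A)\ge e^{-(K_0+1)N}$. The structure given by Theorem 2 satisfies $\|L\|\le\mathbb E\|L+Q\chi Q\|\le4$, by Jensen's inequality.

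Structures of rank $k_0$ with $\|L\|\le4$ form a compact set. Replacing $(L,Q)$ by $(L',Q')$ changes the mean distance to $\mathcal A$ by at most $\|L-L'\|+4\|Q-Q'\|$. There is thus a finite family $(L_s,Q_s)$, independent of $\mathcal A$, one of whose members has mean distance at most $2\delta$. For this member, concentration gives

$$\mathbb P\big(\operatorname{dist}(L_s+Q_s\chi Q_s,\mathcal A)\le3\delta\big)\ge1-\beta . \tag{14}$$

Let $\nu$ be the law of $(\chi,Y)$, and let $\pi_{s,y}$ be the law of $(L_s+Q_s\chi Q_s,\,y)$. Call $(X,y)$ and $(X',y')$ *close* if $y=y'$ and $\|X-X'\|\le3\delta$.

Let $\mathcal C$ be a closed set with $\nu(\mathcal C)\ge\alpha$. Removing $\{\|X\|>3\}$ leaves mass at least $e^{-N/2}$. For some $y$, the section $\{X:\|X\|\le3,\ (X,y)\in\mathcal C\}$ therefore has $\gamma$-measure at least $e^{-(K_0+1)N}$. By Eq. 14,

$$\max_{s,y}\ \pi_{s,y}(\text{points close to some point of }\mathcal C)\ge1-\beta . \tag{15}$$

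**One coupling.** For a probability vector $\lambda$, put $\pi_\lambda=\sum\lambda_{s,y}\pi_{s,y}$. Give cost $0$ to close pairs and cost $1$ to all others. This cost is lower semicontinuous, so the optimal transport cost $\mathcal T(\nu,\pi_\lambda)$ is attained and Kantorovich duality holds (Villani, 2009, Theorems 4.1 and 5.10). Since $\lambda$ ranges over a finite-dimensional simplex, the minimax theorem (Sion, 1958) yields

$$\min_\lambda\mathcal T(\nu,\pi_\lambda)=\sup_{f_1,f_2}\Big(\int f_1\,d\nu-\max_{s,y}\int f_2\,d\pi_{s,y}\Big).$$

The supremum is over bounded continuous functions with $f_1(a)-f_2(b)\le\operatorname{cost}(a,b)$.

Adding a constant to both functions, we may assume $\inf f_2=0$, so that $f_1\le1$. Choose $t$ with $\nu(f_1\ge t)\ge\alpha\ge\nu(f_1>t)$, and put $t_+=\max(t,0)\le1$. Then $\int f_1\,d\nu\le t_++\alpha$. Moreover, $f_2\ge t_+$ at every point close to a point of $\mathcal C=\{f_1\ge t\}$. By Eq. 15, some $\pi_{s,y}$ has $\int f_2\,d\pi_{s,y}\ge t_+(1-\beta)$. Hence some $\lambda$ satisfies

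$$\mathcal T(\nu,\pi_\lambda)\le\alpha+\beta\le3e^{-c_0N}.$$

Realize $\pi_\lambda$ by drawing $(s,y)\sim\lambda$ and an independent $\tilde\chi\sim\gamma$. Glue these variables to the trained network along the optimal coupling, and set

$$L=gL_s+\Delta_y,\qquad Q=Q_s,\qquad\hat w=w_y .$$

This structure has rank $k_0+\lceil B^2/\delta^2\rceil$, and $\|L\|\le4g+B$. When the coupled points are close, the two errors in Eq. 2 are at most $3g\delta+2\delta=\varepsilon$ and $\delta$. ∎

## Appendix C

This appendix proves Proposition 4. Constants depend only on $g,k,B,T$, and vectors of activities are measured by $|\cdot|/\sqrt N$.

**Well-posedness.** The kernel in braces in Eq. 3 is positive semidefinite. Indeed, it is the average of the single-unit covariances plus $r(t')^TQr(s')/N$.

The function $\phi$ and its first two derivatives are bounded. Gaussian interpolation then shows that $(\mu,D)\mapsto(r,C)$ is Lipschitz in the supremum norms, uniformly in $N$. Picard iteration and Gronwall's inequality give a unique continuous solution, which is Lipschitz in time.

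**Discretization.** Fix a time grid $t_l=l\tau$. Replacing the time arguments of $r$ and $C$ in Eq. 3 by the preceding grid points changes the solution by $O(\tau)$. On $\{\|\chi\|\le3\}$, the same holds for the network when $\phi(x(t))$ is replaced by $\phi_l=\phi(x(t_l))$ on $[t_l,t_{l+1})$. It is therefore enough to compare the two discretized systems at fixed $\tau$.

**Conditioning.** By Gram–Schmidt, write $Q\phi_l=\sqrt N\sum_{a\le l}R_{la}e_a$ with orthonormal $e_a$. If a residual vanishes, choose the next vector by a fixed measurable rule. Put $\xi_a=\sqrt N\chi e_a$. Each $e_l$ is a function of $(\xi_a)_{a<l}$, so the $\xi_a$ are independent standard Gaussian vectors. Since $\mathbb E|P\xi_a|^2\le k$, the left factor $Q$ in $Q\chi Q$ has a vanishing effect.

Let $U$ have at most $2k+1$ orthonormal columns whose span contains $n$, the range of $P$ and the row space of $L$. Put $\kappa_l=U^T\phi_l/\sqrt N$ and $\theta=(\kappa,R)$. The parameter $\theta$ lies in a fixed bounded set of fixed dimension. Up to a vanishing error, $x(t_l)$ equals

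$$X_l(\theta)=e^{-t_l}x(0)+\int_0^{t_l}e^{-(t_l-t)}I(t)\,dt+\sum_{j<l}\omega_{lj}\Big(\sqrt NLU\kappa_j+g\sum_{a\le j}R_{ja}\xi_a\Big),$$

where $\omega_{lj}=\int_{t_j}^{t_{j+1}}e^{-(t_l-t)}dt$.

For deterministic $\theta$, the units of $(X_l(\theta))_l$ are independent. The quantities $U^T\phi(X_l)/\sqrt N$ and $\phi(X_l)^T\phi(X_j)/N$ thus have variance $O(1/N)$. With probability tending to one, they are also Lipschitz in $\theta$ with a bounded constant. A finite net shows that they are within $o(1)$ of their means uniformly in $\theta$, and hence at its actual random value.

These means depend on $R$ only through

$$(RR^T)_{ij}=\phi_i^T\phi_j/N-\phi_i^TP\phi_j/N,$$

evaluated at earlier times. The empirical overlaps and correlations therefore satisfy the discretized form of Eq. 3 up to $o(1)$. That recursion is explicit and Lipschitz, so induction on $l$ proves convergence at fixed $\tau$. Letting $\tau\to0$ finishes the proof. ∎

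## Appendix D

This appendix proves Theorem 5. We combine the Kac–Rice formula with a second moment of the determinant, as Touboul (2026) does to count equilibria.

For $x\ne0$, write

$$q(x)=|\phi(x)|^2/N,\quad e=\frac{\phi(x)}{|\phi(x)|},\quad b=\frac{x-u}{|\phi(x)|},\quad Q=\mathbb 1-ee^T,\quad\Lambda=\operatorname{diag}\phi'(x).$$

On $\Omega_*$ we have $|\phi(u)|\le|\phi^*|+|x^*-u|\le(1+3g)|\phi^*|$. With $q_1=q_0/(1+3g)^2$, the state $x^*$ therefore lies in

$$\mathcal X=\{x:\ q(x)\ge q_1,\ |b|\le3g,\ g^2\langle\phi'^2(x_i)\rangle\le1\}.$$

Let $p(x)$ be the density of $\mathcal N(u,g^2q(x)\mathbb 1)$ evaluated at $x$. Let $\pi_x$ be the law of $\chi$ given $x=g\chi\phi(x)+u$. Under $\pi_x$ we have $g\chi=be^T+g\chi'Q$, with $\chi'\sim\gamma$.

The Gaussian field $x-g\chi\phi(x)-u$ is smooth and nondegenerate away from $0$. The weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4, Proposition 6.5) states that, for nonnegative Borel $\psi$,

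$$\mathbb E\sum_{x\in\mathcal X:\ x=g\chi\phi(x)+u}\psi(x,\chi)=\int_{\mathcal X}p(x)\,\mathbb E_{\pi_x}\big[|\det(\mathbb 1-g\chi\Lambda)|\,\psi(x,\chi)\big]\,dx . \tag{16}$$

**The normalization.** Divide $[q_1,1]$ into $O(N)$ intervals whose endpoints have ratio at most $1+1/N$. If $q(x)$ lies in the interval with upper endpoint $\bar q$, then $p(x)$ is at most $(1+1/N)^{N/2}\le2$ times the density of $\mathcal N(u,g^2\bar q\mathbb 1)$. Thus $Z=\int_{\mathcal X}p(x)\,dx=O(N)$.

**The determinant.** Under $\gamma$, distinct principal minors of $\chi$ are orthogonal in $L^2$, and a minor of size $l$ has second moment $l!/N^l$. For $x\in\mathcal X$, this gives

$$\mathbb E_\gamma\det(\mathbb 1-g\chi\Lambda)^2=\sum_{l=0}^N\frac{l!\,g^{2l}}{N^l}\sum_{|S|=l}\prod_{i\in S}\Lambda_{ii}^2\le\sum_{l=0}^N\big(g^2\langle\Lambda_{ii}^2\rangle\big)^l\le N+1 .$$

The determinant is affine in the vector $g\chi e$. Write it as $a_0+a_1^Tg\chi e$, where $a_0$ and $a_1$ depend only on $\chi Q$. The last display then reads $\mathbb E(a_0^2+g^2|a_1|^2/N)\le N+1$. By Cauchy–Schwarz,

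$$\mathbb E_{\pi_x}\det(\mathbb 1-g\chi\Lambda)^2\le(1+N|b|^2/g^2)(N+1)=O(N^2).$$

**The coupling.** Consider the probability measure $\mathbb Q=Z^{-1}\mathbf 1_{\mathcal X}(x)\,p(x)\,dx\,\pi_x(d\chi)$. By Eq. 16, the law of $(x^*,\chi)$ given $\Omega_*$ has a density $f\le2Z|\det(\mathbb 1-g\chi\Lambda)|$ with respect to $\mathbb Q$. By Jensen's inequality, its relative entropy is at most $\log\mathbb E_{\mathbb Q}f^2=O(\log N)$.

The chain rule gives the same bound for the mean relative entropy of $\chi Q$ given $x^*$, with respect to the law of $\chi'Q$. Apply Eq. 7 conditionally on $x^*$, and complete the result with an independent Gaussian column in the direction $e$. This produces $\tilde\chi\sim\gamma$, independent of $x^*$, with

$$\mathbb E\|(\chi-\tilde\chi)Q\|_F^2=O(\log N/N).$$

Finally, $J\phi^*=x^*-I$ and $JQ=g\chi Q$, which gives Eq. 5. ∎

## Appendix E

This appendix proves Proposition 6.

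**Part (i).** Suppose that such a triple exists, and set $y=(L+g'\tilde\chi)\hat\phi+I$. We have $x^*=J\phi^*+I$, and $\|J\|$ is bounded. When both inequalities of the statement hold and $\varepsilon\le\sqrt{q_1}/2$, it follows that

$$|y|\le C\sqrt N,\qquad|\phi(y)-\hat\phi|\le C\varepsilon\sqrt N,\qquad|\hat\phi|\ge\tfrac12\sqrt{q_1N},$$

with $C$ independent of $\varepsilon$ and $N$.

Take two copies that are conditionally independent given $(L,\hat\phi)$. By Jensen's inequality, both satisfy these bounds with probability at least $1/4$. Given $(L,\hat\phi)$, the entries of $y^1-y^2$ are independent centered Gaussians of variance $2g'^2|\hat\phi|^2/N$.

For large $N$, there is thus an outcome in which both copies satisfy the bounds and $|y_i^1-y_i^2|\ge c$ for at least three quarters of the units. Here $c>0$ depends only on $g'$ and $q_1$. By Markov's inequality, at least three quarters of the units also have $|y_i^1|,|y_i^2|\le3C$. At least half of the units therefore satisfy $|\phi(y_i^1)-\phi(y_i^2)|\ge c\,\phi'(3C)$. For small $\varepsilon$, this contradicts $|\phi(y^1)-\phi(y^2)|\le2C\varepsilon\sqrt N$.

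**Part (ii).** We use a readout of the kind studied by Schuessler et al. (2020a). Let $d=k+2$, fix a unit vector $v_0$, and put $v=\chi^dv_0$, replaced by $0$ if its norm exceeds $2$. Take $\Delta=v_0v^T$ and $w=v$.

Let $b$ be a bounded deterministic vector and $Q$ a deterministic projection with kernel of bounded dimension. The Gram–Schmidt argument of Appendix C gives, by induction on $l\ge1$,

$$(Q\chi Q)^lb=|Qb|\,\xi_l/\sqrt N+o(1)$$

in Euclidean norm and in probability, with independent standard Gaussian vectors $\xi_l$. In particular, $a^T(Q\chi Q)^lb\to0$ for bounded deterministic $a$. Taking $Q=\mathbb 1$ also shows that the $d\times d$ matrix

$$H_{ij}=v^T(g\chi)^{i+j+1}v_0,\qquad0\le i,j<d,$$

converges to $g^d$ times a permutation matrix.

Suppose that the conclusion of Theorem 1 holds with rank $k$, and put $L'=L-v_0\hat w^T$. Then $\|g\chi-L'-gQ\tilde\chi Q\|\le2\varepsilon$ with probability tending to one. Condition on $(L,Q,\hat w)$, write $L'$ as a sum of at most $k+1$ bounded rank-one matrices, and expand the powers of $L'+gQ\tilde\chi Q$. Every term containing $\tilde\chi$ has a factor $a^T(Q\tilde\chi Q)^lb$, and so vanishes in the limit. Hence

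$$H_{ij}=\hat w^T(L')^{i+j+1}v_0+O(\varepsilon)+o(1),$$

with a constant depending only on $g$ and $k$. The leading term is a matrix of rank at most $k+1<d$, whereas the smallest singular value of $H$ tends to $g^d$. This is impossible for small $\varepsilon$. ∎
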